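\documentclass[notitlepage,a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hT}{\widehat{\Theta}}

\begin{document}

\title{\Large The curse of dimensionality cannot be broken in partially identified discrete choice models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The identified set of a semiparametric discrete choice model can be characterized by moment inequalities that condition on only two indices. This suggests that it can be learned at a rate that does not depend on the number of covariates. We prove that it cannot. Fix any distribution of $q$ continuous covariates with bounded density and support, together with an intercept and any discrete covariates. For almost every parameter value, either the parameter is point identified, or no honest confidence set approaches the identified set faster than $n^{-2/(q+1)}$. The bound holds at the given data generating process, not merely in a worst case. When the identified set has an interior, the bound strengthens to $(\log n/n)^{2/(q+1)}$ and has no exceptional parameter values. It then extends to one-sided sign restrictions and, with exponent $2/q$, to arbitrary conditional moment inequalities that bound a linear index. A finite sample confidence set without tuning parameters shows that the bound for sign restrictions is sharp. We also treat the monotone single index model.

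\medskip
\noindent\textbf{Keywords:} \textit{partial identification, conditional moment inequalities, maximum score, optimal rates, curse of dimensionality}

\noindent\textbf{JEL codes:} C12, C14, C25.
\end{abstract}

\section{Introduction}

Partially identified models often lead to conditional moment inequalities, and the standard tests of such inequalities lose power as continuous covariates are added (Chernozhukov, Lee and Rosen, 2013; Armstrong, 2018). In most of these models the covariates enter through a linear index. Under point identification, an index is the classical remedy for the curse of dimensionality. We ask whether the remedy survives partial identification, and find that it does not.

To state the question, consider the binary choice model of Manski (1985, 1988),
\begin{equation}\label{model}
Y=1\{X'\beta\ge\varepsilon\},
\end{equation}
in which the conditional $\tau$ quantile of $\varepsilon$ is zero. The identified set $\Theta$ consists of the values $b$ such that $X'b\,[P(Y=1|X)-\tau]\ge0$ almost surely. Chen and Lee (2019) showed that $b\in\Theta$ if and only if
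\begin{equation}\label{twoindex}
X'b\,[P(Y=1|X'b,X'\gamma)-\tau]\ge0\quad\text{almost surely for all }\gamma .
\end{equation}
Since a test of \eqref{twoindex} smooths in two dimensions only, they concluded that it escapes the curse of dimensionality. They supported this conclusion by simulations and did not derive rates.

Our main result, Theorem \ref{main}, is a dichotomy. Fix any distribution of $X$ with an intercept, possibly some discrete covariates, and $q$ continuous covariates with bounded density and support. For almost every $\beta$, one of two cases occurs. In the first, $\beta$ is point identified and, under standard conditions on the error density, the optimal rate is $n^{-1/3}$ up to a logarithm, whatever $q$ is. In the second, every honest confidence set contains values at a distance of order at least
\[
n^{-2/(q+1)}
\]
from $\Theta$. Thus, outside a null set of parameter values, a dimension-free rate is available only where the parameter is point identified.

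The characterization \eqref{twoindex} is correct, but the dimension returns through the distribution of the index. In almost every direction, an index of $q$ continuous covariates has a density with $(q-1)/2$ derivatives in $L^2$, however rough the joint density is. Partial identification arises where the index density vanishes, and a smooth density vanishes slowly. The observations that could refute a false value near $\Theta$ are therefore very rare.

Dimension-dependent rates for conditional moment inequalities were derived by Armstrong (2014, 2015, 2018) and Chetverikov (2018). They are rates of particular tests under assumptions on the shape of the conditional mean, or worst-case rates over smoothness classes, so they leave open what an index structure can achieve. For the point identified model, see Kim and Pollard (1990) and Mukherjee, Banerjee and Ritov (2021). Under partial identification, Blevins (2015) and Seo and Otsu (2018) obtained essentially cube root rates for maximum score type set estimators under additional regularity conditions. Komarova (2013) and Khan, Komarova and Nekipelov (2026) studied discrete covariates. The closest work is Rosen and Ura (2025). They constructed finite sample tests and stressed that such tests cannot detect violations at covariate values absent from the sample. We determine the cost of this limitation and show that every honest procedure pays it.

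The exponent $2/(q+1)$ is familiar from convex hulls of samples from convex bodies (B\'ar\'any and Larman, 1988; D\"umbgen and Walther, 1996). Our lower bounds assume neither convexity nor smoothness of the support. Our main tools are classical: Alexandrov's theorem, which Sch\"utt and Werner (1990) used to study caps of convex bodies, and the smoothing effect of projections (see Peres and Schlag, 2000).

Section \ref{sec:binary} states the dichotomy. Section \ref{sec:general} extends it to other models and gives bounds with no exceptional values. Section \ref{sec:cs} constructs a nearly optimal confidence set, which Section \ref{sec:designs} uses to establish sharpness and to explain the simulations of Chen and Lee. Section \ref{sec:msi} treats the monotone single index model, and Section \ref{sec:concl} concludes. Appendix \ref{app} contains all proofs.

\section{Rates of inference for a binary choice model}\label{sec:binary}

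We observe a random sample $(Y_i,X_i)_{i\le n}$ from a distribution $P$ generated by \eqref{model}. Write $X=(W,Z)\in\R^q\times\R^r$, with $q\ge2$ and $d=q+r$, and partition $b=(b_W,b_Z)$ accordingly. The parameter space is $\Gamma=\{b:\|b\|=1,\ b_W\neq0\}$.

\begin{condition}\label{c1}
(i) The support of $Z$ is finite, spans $\R^r$ and does not contain $0$. (ii) Given each value of $Z$, the vector $W$ has a bounded Lebesgue density and bounded support.
\end{condition}

\begin{condition}\label{c2}
For a known $\tau\in(0,1)$ and every $x$ in the support of $X$, the distribution of $\varepsilon$ given $X=x$ has $\tau$ quantile zero and a positive density on some open interval around zero.
\end{condition}

The requirement $Z\ne0$ holds whenever there is an intercept. Let $m(x)=P(Y=1|X=x)-\tau$. By Condition \ref{c2}, $\sgn m(x)=\sgn(x'\beta)$ on the support of $X$. For $b\in\R^d$, define
\[
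V(b)=\{x:m(x)\,x'b<0\},\quad \pi(b)=P(X\in V(b)),\quad I(b)=E\big[m(X)^2\,1\{X\in V(b)\}\big].
\]
The identified set is $\Theta=\Theta(P)=\{b\in\Gamma:\pi(b)=0\}$. We measure the precision of a confidence set $\hT\subset\Gamma$ by its excess radius
\[
\rho(\hT)=\sup_{b\in\hT}\dist(b,\Theta),
\]
which is zero if $\hT$ is empty. Confidence sets may be randomized, and membership is assumed to be jointly measurable in the data and $b$.

Fix $\alpha\in(0,1)$. A sequence $\hT_n$ is \emph{honest} at $P$ if
\begin{equation}\label{honest}
\liminf_{n\to\infty}Q_n(b_n\in\hT_n)\ge1-\alpha
\end{equation}
whenever the distributions $Q_n$ are allowed by the model, converge to $P$ in total variation and have covariate laws at most twice that of $P$, and $b_n\in\Theta(Q_n)$.

This is a local form of the usual requirement of uniform coverage. In the binary model it asks only for coverage of true values. Indeed, any choice probability $p(x)$ with $\sgn(p(x)-\tau)=\sgn(x'b)$ is generated by the parameter $b$ and an error satisfying Condition \ref{c2}: take a piecewise linear distribution function through $(0,\tau)$ and $(x'b,p(x))$.

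We say that \emph{the rate at $P$ is no better than $r_n$} if, for each $\eta>0$, there is $c>0$ such that every sequence that is honest at $P$ satisfies
\[
\liminf_{n\to\infty}P\big(\rho(\hT_n)\ge c\,r_n\big)\ge1-\alpha-\eta .
\]
The probability is computed under the fixed distribution $P$.

Two changes to $P$ turn a false value $b\in\Gamma$ into a true one. The distribution $P_b=P(\,\cdot\,|X\notin V(b))$ deletes the offending covariate values and keeps the choice probabilities. The distribution $P^b$ keeps the covariate law and replaces $m$ on $V(b)$ by $-\tau(1-\tau)m/6$. The standard two-point argument gives the following.

\begin{lemma}\label{twopoint}
For every confidence set $\hT$ based on $n$ observations and every $b\in\Gamma$ with $\pi(b)<1$,
\begin{align}
P(b\in\hT)&\ge P_b(b\in\hT)-n\pi(b),\label{trim}\\
P(b\in\hT)&\ge P^b(b\in\hT)-\sqrt{nI(b)/(\tau(1-\tau))}.\label{flip}
\end{align}
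\end{lemma}

To see the magnitudes involved, let $Y=1\{W_1+\dots+W_{10}+12D\ge\varepsilon\}$. Here $W$ is uniform on $[-1,1]^{10}$, $D$ is an independent fair dummy, and $Z=(1,D)$. Normalize the first slope to one. The observations with $D=0$ identify the other slopes and the intercept, and the identified set for the coefficient of $D$ is $[10,\infty)$. The false value $8$ has $\pi=1/(2\cdot10!)$. By \eqref{trim}, with $100{,}000$ observations no test of level $0.05$ rejects it with probability above $0.064$. If the sum were replaced by one covariate uniform on $[-10,10]$, the identified set would be the same but $\pi$ would be $0.05$.

The theorem below shows that this behavior is general. Call a value $z$ of $Z$ \emph{active} if
\[
\liminf_{\delta\downarrow0}\ \delta^{-1}P(Z=z,\ |X'\beta|\le\delta)>0 .
\]
Call $\beta$ \emph{regular} if the active values span $\R^r$. To describe the regular case we use one more condition. It holds if the conditional density of $\varepsilon$ is uniformly bounded above and away from zero on a fixed interval around zero.

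\begin{condition}\label{c3}
There are constants $0<\underline c\le\overline c$ such that $\underline c\,|X'\beta|\le|m(X)|\le\overline c\,|X'\beta|$ almost surely.
\end{condition}

\begin{theorem}\label{main}
Fix a distribution of $X$ satisfying Condition \ref{c1}. There is a set $N\subset\Gamma$ of surface measure zero, depending only on this distribution, such that the following hold for every $\beta\in\Gamma\setminus N$ and every error distribution satisfying Condition \ref{c2}.
\begin{enumerate}
\item[(a)] If $\beta$ is regular, then $\Theta=\{\beta\}$. If Condition \ref{c3} also holds, the rate is no better than $n^{-1/3}$, and the confidence set of Section \ref{sec:cs} has $\rho(\hT)=O_p((\log n/n)^{1/3})$.
\item[(b)] If $\beta$ is not regular, there are $c,C>0$ and, for all small $\delta>0$, values $b_\delta\in\Gamma$ converging to a point of $\Theta$ as $\delta\downarrow0$, such that
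\begin{equation}\label{thin}
\dist(b_\delta,\Theta)\ge c\delta,\qquad \pi(b_\delta)\le C\delta^{(q+1)/2}.
\end{equation}
The rate is no better than $n^{-2/(q+1)}$.
\end{enumerate}
In particular, (b) applies to every $\beta\notin N$ that is not point identified.
\end{theorem}

Since $I(b)\le\pi(b)$, the rate in (b) follows from either inequality in Lemma \ref{twopoint}. It therefore binds a researcher who knows the choice probability function but not the covariate distribution, and also one who knows the covariate distribution but not the choice probabilities. It does not apply to the different model in which the support is known and the choice probabilities are also restricted to be smooth.

Choosing different conditioning variables cannot help. If $\delta=o(n^{-2/(q+1)})$, then with probability tending to one no observation falls in $V(b_\delta)$. On that event each term $X_i'b_\delta\,(Y_i-\tau)$ has a nonnegative conditional mean. So does every average of these terms with nonnegative weights that depend on the covariates, including a two-index kernel average.

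The theorem also limits criterion-based set estimation, where rates rest on a polynomial minorant for the population criterion (Chernozhukov, Hong and Tamer, 2007). The population score loss at $b$ is $E[|m(X)|1\{X\in V(b)\}]\le\pi(b)$. By \eqref{thin}, a local minorant $c\,\dist(b,\Theta)^p$ requires $p\ge(q+1)/2$. The quadratic minorant associated with the cube root rate thus fails at every partially identified $\beta\notin N$ once $q\ge4$.

\section{General results for a class of semiparametric models under index restrictions}\label{sec:general}

Now let $Y$ be any outcome vector. Let $X^j=(W^j,Z^j)\in\R^q\times\R^r$, for $j$ in a finite set, be known functions of the covariates $X$.

\begin{assumption}\label{a1}
Each $Z^j$ has a finite support not containing $0$, and these supports together span $\R^r$. Given each value of $Z^j$, the vector $W^j$ has a bounded density and bounded support.
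\end{assumption}

We first consider the sign restrictions of Chen and Lee (2019) with linear indices.

\begin{assumption}\label{a2}
For known functions $H_j$ and all $j$, $\sgn E[H_j(Y)|X]=\sgn(X^{j\prime}\beta)$ almost surely.
\end{assumption}

Let $V(b)$ be the set of covariate values at which $E[H_j(Y)|X]\,X^{j\prime}b<0$ for some $j$, and define $\pi$, $\Theta$ and $P_b$ as before. A \emph{cell} is a pair $(j,z)$ with $P(Z^j=z)>0$. It is active if $\liminf_{\delta\downarrow0}\delta^{-1}P(Z^j=z,|X^{j\prime}\beta|\le\delta)>0$. The value $\beta$ is regular if the vectors $z$ of the active cells span $\R^r$.

\begin{theorem}\label{signs}
Fix a covariate distribution satisfying Assumption \ref{a1}. There is a null set $N\subset\Gamma$ such that the following holds whenever Assumption \ref{a2} is satisfied with $\beta\in\Gamma\setminus N$. If $\beta$ is regular, then $\Theta=\{\beta\}$. Otherwise \eqref{thin} holds and the rate is no better than $n^{-2/(q+1)}$.
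\end{theorem}

Many models restrict the index from one side only. Their identified sets have the form
\begin{equation}\label{bounds}
\Theta=\{b\in\Gamma:X^{j\prime}b\ge\varphi_j(X)\text{ almost surely for all }j\}.
\end{equation}
Here $\varphi_j(x)\in[-\infty,\infty)$ is a measurable function whose value is determined by $x$ and the distribution of $Y$ given $X=x$. We exclude the trivial case in which every $\varphi_j(X)$ equals $-\infty$ almost surely, and distinguish two cases:
\begin{itemize}
\item[(S)] \emph{Sign bounds.} Each $\varphi_j$ takes only the values $0$ and $-\infty$, and $\Gamma$ is as before. Put $\kappa=(q+1)/2$.
\item[(G)] \emph{General bounds.} The $\varphi_j$ are arbitrary and $\Gamma=\R^d$. Put $\kappa=q/2$.
\end{itemize}

\begin{theorem}\label{interior}
Under Assumption \ref{a1}, suppose that the set \eqref{bounds} has nonempty interior in $\Gamma$. Then there is $c>0$ such that every sequence that is honest at $P$ satisfies
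\[
\liminf_{n\to\infty}P\Big(\rho(\hT_n)\ge c\,(\log n/n)^{1/\kappa}\Big)\ge1-\alpha .
\]
\end{theorem}

Theorem \ref{interior} has no exceptional set and places no smoothness or shape condition on the $\varphi_j$. Assumption \ref{a2} is a special case of (S), obtained by listing each restriction once for $X^j$ and once for $-X^j$. The binary model has an identified set with an interior whenever $|X'\beta|$ is bounded away from zero. This includes the situation, used by Chen and Lee as motivation, in which the index stays on one side of zero over the whole support.

\subsection*{Example 1: Ordered, multinomial and panel choice models}

The four examples in Section 3 of Chen and Lee (2019) satisfy Assumption \ref{a2}. The requirement $Z^j\neq0$ is met by the threshold indicators in ordered choice, by alternative-specific constants in multinomial choice, and by period effects in the panel models. Theorem \ref{signs} then applies, under Assumption \ref{a1}, to the set defined by the sign restrictions.

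\subsection*{Example 2: Binary choice with an interval regressor}

In Manski and Tamer (2002), a regressor with a positive coefficient is known only to lie in a bracket. Let $\overline X$ and $\underline X$ be the regressor vectors formed with the upper and lower ends of the bracket. The restrictions are $\overline X'b\ge0$ where $m(X)>0$, and $-\underline X'b\ge0$ where $m(X)<0$. With finitely many brackets and an intercept, this is case (S).

\subsection*{Example 3: Moment inequalities that are monotone in an index}

Consider inequalities $E[\psi_j(Y,X,X^{j\prime}b)|X]\ge0$, where $t\mapsto E[\psi_j(Y,X,t)|X]$ is nondecreasing and right continuous. This is case (G), with $\varphi_j(X)=\inf\{t:E[\psi_j(Y,X,t)|X]\ge0\}$. It covers mean and quantile regression with interval outcomes.

\section{The $(1-\alpha)$ level confidence set}\label{sec:cs}

We return to the binary model and construct a confidence set that nearly attains \eqref{flip}. Like \eqref{twoindex}, it uses two indices. For $s\in\{-1,1\}$, $\gamma\in\R^d$ and a nonnegative nondecreasing function $g$, form the weights
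\[
w_i=1\{sX_i'b<0\}\,g(X_i'\gamma).
\]
With the convention $0/0=0$, define
\begin{equation}\label{stat}
T(b)=\sup_{s,\gamma,g}\ \frac{\sum_{i=1}^n w_i\,s(Y_i-\tau)}{\big(\sum_{i=1}^n w_i^2\big)^{1/2}} .
\end{equation}
For given $s$ and $\gamma$, the supremum over $g$ is an isotonic regression problem, so no bandwidth is needed.

Let $T^*(b)$ be the same statistic with the outcomes replaced by independent Bernoulli$(\tau)$ draws. Let $\hat t(b)$ be the $1-\alpha$ quantile of $T^*(b)$ given the covariates, and set
\begin{equation}\label{cs}
\hT=\{b\in\Gamma:T(b)\le\hat t(b)\}.
\end{equation}
Calibration by coin flips is due to Rosen and Ura (2025), who use indicators of the signs of the two indices as weights. Monotone weights allow the test to adapt to the unknown shape of the choice probability.

\begin{condition}\label{c4}
There are a nondecreasing function $G$, a constant $\Lambda\ge1$ and a function $\omega$ with values in $[1,\Lambda]$ such that $m(X)=\omega(X)G(X'\beta)$ almost surely.
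\end{condition}

Neither $G$ nor $\Lambda$ needs to be known. Condition \ref{c4} follows from Condition \ref{c3}. It also holds, with $\Lambda=1$, whenever $\varepsilon$ is independent of $X$.

\begin{theorem}\label{upper}
Let $X$ have any distribution on $\R^d$, and assume Condition \ref{c2}.
\begin{enumerate}
\item[(a)] For every $n$ and every $b\in\Theta$, the set \eqref{cs} satisfies $P(b\in\hT)\ge1-\alpha$.
\item[(b)] There is a numerical constant $C_0$ such that, under Condition \ref{c4} and for every $\eta\in(0,1/2)$, with probability at least $1-2\eta$,
\[
\sup_{b\in\hT}I(b)\le C_0\Lambda^2\,\frac{d\log(n+1)+\log(1/(\alpha\eta))}{n}.
\]
\end{enumerate}
\end{theorem}

By \eqref{flip}, no valid test has appreciable power against $b$ when $nI(b)$ is small. By Theorem \ref{upper}, the set \eqref{cs} rejects at once all $b$ for which $nI(b)$ exceeds a multiple of $\Lambda^2d\log n$. The cost of not knowing the data generating process is thus only linear in $d$. The curse of dimensionality lies in the information $I(b)$ itself. We shall use the following consequence: for any $c,p>0$,
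\begin{equation}\label{convert}
I(b)\ge c\,\dist(b,\Theta)^p\ \text{ for all }b\in\Gamma\quad\Longrightarrow\quad\rho(\hT)=O_p\big((\log n/n)^{1/p}\big).
\end{equation}
We make no claim that the search over $\gamma$ in \eqref{stat} is computationally cheap.

\section{Rates in specific designs}\label{sec:designs}

The first result shows that case (S) of Theorem \ref{interior} cannot be improved, even in its logarithm. It also shows that rectangular supports are worse than the general bound indicates.

\begin{theorem}\label{sharp}
Assume Conditions \ref{c1}--\ref{c3}. Suppose that $|X'\beta|$ is bounded away from zero and that each conditional density of $W$ is bounded away from zero on its support. Let $\hT$ be the set \eqref{cs}.
\begin{enumerate}
\item[(a)] If each conditional support is a union of closed balls of a common positive radius, then $\rho(\hT)=O_p((\log n/n)^{2/(q+1)})$.
\item[(b)] If each conditional support is a product of intervals, then $\rho(\hT)=O_p((\log n/n)^{1/q})$, and the rate is no better than $n^{-1/q}$.
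\end{enumerate}
\end{theorem}

The second result covers every parameter value, including those in $N$, when the only discrete covariate is the intercept. Say that $\Theta$ has dimension $k$ if it spans a subspace of dimension $k+1$. The case $k=q$ falls under Theorem \ref{interior}.

For $0\le k<q$, consider the following design. Let $\sigma$ be a fair random sign, let $U_1,\dots,U_{k+1}$ be uniform on $[0,1]$, let $W_{k+2},\dots,W_q$ be uniform on $[-1,1]$, and let $\xi$ be standard normal, all independent. With $\tau=1/2$, put
\begin{equation}\label{design}
W_l=\sigma U_l\ \ (l\le k+1),\qquad Z=1,\qquad X'\beta=W_1,\qquad\varepsilon=(1+\|W\|^2)^{1/2}\xi .
\end{equation}

\begin{theorem}\label{dimk}
Assume Conditions \ref{c1}--\ref{c3} with $Z=1$. If $\Theta$ has dimension $k<q$, the rate is no better than $n^{-1/(k+3)}$. In design \eqref{design}, $\Theta$ has dimension $k$ and the set \eqref{cs} has $\rho(\hT)=O_p((\log n/n)^{1/(k+3)})$.
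\end{theorem}

The cube root rate is the case $k=0$. For $k=1$, design \eqref{design} is the simulation design of Chen and Lee (2019) with an intercept added. Its optimal rate is $n^{-1/4}$ up to a logarithm for every $q$, which is consistent with their favorable findings. Its parameter is regular but not point identified, and so belongs to $N$. The exceptional set in Theorem \ref{main} therefore cannot be removed, and their experiments are set at one of its points.

\begin{center}
\begin{tabular}{lll}
\multicolumn{3}{c}{Table 1: Excess radius in the binary choice model under Conditions \ref{c1}--\ref{c3}}\\ \hline\hline
Design & Lower bound & Attained by \eqref{cs}\\ \hline
Regular $\beta\notin N$ & $n^{-1/3}$ & $(\log n/n)^{1/3}$\\
Design \eqref{design} & $n^{-1/(k+3)}$ & $(\log n/n)^{1/(k+3)}$\\
Theorem \ref{sharp}(a), round supports & $(\log n/n)^{2/(q+1)}$ & $(\log n/n)^{2/(q+1)}$\\
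Theorem \ref{sharp}(b), rectangular supports & $n^{-1/q}$ & $(\log n/n)^{1/q}$\\ \hline
\end{tabular}
\end{center}

\section{Application to the monotone single index model}\label{sec:msi}

Suppose that $E(Y|X)=G(X'\beta)$ for an unknown strictly increasing $G$. With $\widetilde X$ an independent copy of $X$, the identified set of Chen and Lee (2019, Section 6) is
\[
\Theta=\{b\in\Gamma:\ (X-\widetilde X)'b\cdot(X-\widetilde X)'\beta\ge0\text{ almost surely}\}.
\]
Point identification can fail when the ranges of the index at different values of $Z$ do not overlap. Here the exceptional set involves only the continuous coefficients.

\begin{theorem}\label{msi}
Suppose that $Z$ has a finite support whose differences span $\R^r$, and that Condition \ref{c1}(ii) holds. There is a null set of unit vectors in $\R^q$, depending only on the distribution of $X$, with the following property. If $\beta_W/\|\beta_W\|$ lies outside this set and $\Theta\ne\{\beta\}$, then the rate is no better than $n^{-2/(q+1)}$.
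\end{theorem}

\section{Conclusions}\label{sec:concl}

Two indices suffice to describe the identified set, but they do not make it easy to learn. With $q$ continuous covariates of bounded density and support, almost every partially identified parameter value forces an excess radius of order at least $n^{-2/(q+1)}$, and this exponent is sharp. The obstacle is the scarcity of informative observations, so it is shared by all honest procedures.

A dimension-free rate requires either more information or a different target. Knowledge of the support combined with smoothness of the choice probabilities is one possible source of information. As for the target, Theorem \ref{upper} shows that all values with $I(b)$ above a fixed tolerance can be excluded with a sample size nearly linear in $d$. Two questions remain open here: the exact logarithmic factors in three rows of Table 1, and the rates for unbounded covariates.

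\appendix
\section{Appendix}\label{app}

Throughout, $R\ge1$ bounds $\|X\|$, or all the $\|X^j\|$ in the setting of Section \ref{sec:general}. The letters $c$ and $C$ denote positive constants that may depend on $P$ and change from line to line. We use the elementary inequality
\begin{equation}\label{norm}
\big\|b-a/\|a\|\big\|\le2\|b-a\|\qquad\text{for }\|b\|=1,\ a\ne0 .
\end{equation}

\subsection{Two lemmas on the distribution of an index}

Let $S\subset\R^q\times\R$ be a nonempty set of points $(w,y)$ on which $\|w\|\le R$ and $y$ is bounded above. Define
\[
h(u)=\sup_{(w,y)\in S}(w'u+y),\qquad K(u,\delta)=\{(w,y)\in S:w'u+y\ge h(u)-\delta\}.
\]
We call $K(u,\delta)$ a cap. For $A>0$, say that $u$ is \emph{$A$-good} for $S$ if $h$ is differentiable at $u$ and
\[
h(u+v)\le h(u)+\nabla h(u)'v+A\|v\|^2\quad\text{for all }v\in\R^q .
\]
The $A$-good points form a Borel set. Say that $u$ is good if it is $A$-good for some $A$.

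\begin{lemma}\label{cap}
Almost every $u\in\R^q$ is good. If $u$ is $A$-good, then $\|w-\nabla h(u)\|\le2\sqrt{A\delta}$ for all $\delta>0$ and all $(w,y)\in K(u,\delta)$.
\end{lemma}

\begin{proof}
The function $h$ is finite, convex and Lipschitz. Alexandrov's theorem states that a finite convex function on $\R^q$ has a second order Taylor expansion at almost every point (Evans and Gariepy, 1992, Section 6.4). At such a point the required inequality holds for small $v$. By the Lipschitz property it holds for all $v$ once $A$ is enlarged.

If $(w,y)\in K(u,\delta)$, then for every $v$,
\[
w'v\le h(u+v)-(w'u+y)\le\delta+\nabla h(u)'v+A\|v\|^2 .
\]
Taking $v=(w-\nabla h(u))/(2A)$ gives $\|w-\nabla h(u)\|^2\le4A\delta$.
\end{proof}

Next let $\nu$ be a finite measure on $\R^q$ with a bounded Borel density $f$ that vanishes outside the ball of radius $R$. For a unit vector $u$, let $\nu_u$ be the image of $\nu$ under $w\mapsto w'u$. Put $f_{u,t}(y)=f(y+tu)$ for $y\in u^\perp$. Then $g_u(t)=\int_{u^\perp}f_{u,t}$ is a density of $\nu_u$. Consider two properties of a pair $(u,t)$, both as $\delta\downarrow0$:
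\begin{align}
&\nu_u([t-\delta,t+\delta])=O\big(\delta^{(q+1)/2}\big),\label{flat}\\
&g_u(t)>0\quad\text{and}\quad\int_{-\delta}^{\delta}\|f_{u,t+s}-f_{u,t}\|_{L^1(u^\perp)}\,ds=o(\delta).\label{cross}
\end{align}
Each property defines a Borel set of pairs.

\begin{lemma}\label{proj}
For almost every unit vector $u$, the following hold.
\begin{enumerate}
\item[(i)] Property \eqref{flat} holds at every finite endpoint $t$ of every nonempty open interval of $\nu_u$ measure zero.
\item[(ii)] At almost every $t$, either \eqref{flat} or \eqref{cross} holds.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $S_0$ be the support of $\nu$. Consider the countably many nonempty sets $S_{v,a}=\{w\in S_0:w'v\le a\}$ with rational $v$ and $a$, and identify each with $S_{v,a}\times\{0\}$. Their functions $h$ are positively homogeneous, so goodness of $u$ depends only on its direction. By Lemma \ref{cap}, for almost every unit $u$, both $u$ and $-u$ are good for all these sets.

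Fix such a $u$ and suppose that $\nu_u((t,t+\eta))=0$ with $\eta>0$. Right endpoints are handled by replacing $u$ with $-u$. The open slab $\{t<w'u<t+\eta\}$ misses $S_0$. Let $S^-=\{w\in S_0:w'u\le t\}$. If $S^-$ is empty, \eqref{flat} is trivial. Otherwise, because $S_0$ is bounded, $S^-=S_{v,a}$ for rational $v$ near $u$ and $a$ near $t+\eta/2$.

The function $h$ of $S^-$ has $h(u)\le t$. Hence, for $\delta<\eta$, the set $\{w\in S_0:|w'u-t|\le\delta\}$ lies in the cap $K(u,\delta)$ of $S^-$. This cap lies in a slab of width $\delta$ and, by Lemma \ref{cap}, in a ball of radius $O(\sqrt\delta)$. Its volume is therefore $O(\delta\cdot\delta^{(q-1)/2})$. Since $f$ is bounded, \eqref{flat} follows.

(ii) The Fourier transforms satisfy $\hat g_u(\xi)=\hat f(\xi u)$. By polar coordinates and Plancherel's theorem,
\[
\int_{\|u\|=1}\int_\R|\hat g_u(\xi)|^2|\xi|^{q-1}\,d\xi\,du=2\int_{\R^q}|\hat f|^2<\infty .
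\]
Fix $u$ for which the inner integral is finite. Write $g=g_u$, which is bounded and has bounded support. Define
\[
\Delta_s g(y)=\sum_{l=0}^q(-1)^l\binom ql g(y+ls),\qquad D(y)^2=\int_\R|\Delta_sg(y)|^2\,|s|^{-q}\,ds .
\]
Since $q\ge2$, we have $\int|1-e^{is\xi}|^{2q}|s|^{-q}ds=C|\xi|^{q-1}$ with $C<\infty$. Plancherel's theorem then gives $D\in L^2(\R)$.

We now use differences at points of density, a device of Marcinkiewicz and Zygmund (see Stein, 1970, Chapter VIII). Let $E=\{g=0\}$. Almost every $t\in E$ is a density point of $E$ and a Lebesgue point of $D$. Fix such a $t$, and let $|y-t|\le\delta$. For each $l\in\{1,\dots,q\}$, the set of $s\in(0,\delta]$ with $y+ls\notin E$ has measure at most that of $[t-\delta,t+(q+1)\delta]\setminus E$. This is $o(\delta)$, uniformly in $y$.

For small $\delta$, therefore, the set of $s\in(0,\delta]$ for which all of $y+s,\dots,y+qs$ lie in $E$ has measure at least $\delta/2$. For these $s$ we have $\Delta_sg(y)=g(y)$. Hence $D(y)^2\ge g(y)^2\delta^{1-q}/2$, and
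\[
\int_{t-\delta}^{t+\delta}g\ \le\ \sqrt2\,\delta^{(q-1)/2}\int_{t-\delta}^{t+\delta}D\ =\ O\big(\delta^{(q+1)/2}\big).
\]
Thus \eqref{flat} holds at almost every $t\in E$.

Finally, by Fubini's theorem, almost every $t$ is a Lebesgue point of $s\mapsto f(y+su)$ for almost every $y\in u^\perp$. At such a $t$, dominated convergence gives the second part of \eqref{cross}. So \eqref{cross} holds at almost every $t\notin E$.
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{twopoint}]
Conditionally on no $X_i$ falling in $V(b)$, the sample is a random sample from $P_b$. The conditioning event has probability at least $1-n\pi(b)$, which gives \eqref{trim}. This argument applies in any model and with any set in place of $V(b)$.

Let $\lambda=\tau(1-\tau)/6$. The chi-squared divergence of $P$ from $P^b$ is
\[
E\left[\frac{(1+\lambda)^2m(X)^2\,1\{X\in V(b)\}}{(\tau-\lambda m(X))(1-\tau+\lambda m(X))}\right]\le\frac{2I(b)}{\tau(1-\tau)} .
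\]
It bounds the Kullback--Leibler divergence of one observation. Pinsker's inequality, applied to the whole sample, gives \eqref{flip}.
\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{signs}]
We work in the setting of Theorem \ref{signs}. The binary model is the case of a single $j$.

\emph{Step 1: the exceptional set.} Write $\beta/\|\beta_W\|=(u,\theta)$ and $t_z=-z'\theta$. The map $\beta\mapsto(u,\theta)$ is a diffeomorphism of $\Gamma$ onto the product of the unit sphere of $\R^q$ and $\R^r$. For each cell $(j,z)$, apply Lemma \ref{proj} to $\nu=P(W^j\in\cdot\,,Z^j=z)$. Let $N$ consist of those $\beta$ for which, in some cell, either $u$ is exceptional or $(u,t_z)$ satisfies neither \eqref{flat} nor \eqref{cross}. Because $z\ne0$, Fubini's theorem shows that $N$ is null.

Fix $\beta\notin N$. Property \eqref{cross} gives $\nu_u([t_z-\delta,t_z+\delta])=2\delta g_u(t_z)+o(\delta)$, whereas \eqref{flat} makes this quantity $o(\delta)$. So active cells satisfy \eqref{cross} at $t_z$, and inactive cells satisfy \eqref{flat} there.

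\emph{Step 2: regular values.} Let $b\in\Gamma$ be close to $\beta$, with $b\ne\beta$. Write
\[
b/\|\beta_W\|=\lambda(u,\theta)+(v,e),\qquad v\perp u,\qquad\Delta=\|(v,e)\| .
\]
As $b\to\beta$ we have $\lambda\to1$ and $\Delta\to0$, so we may assume $0<\lambda\le2$. By \eqref{norm}, $\Delta\ge\|b-\lambda\beta\|\ge\|b-\beta\|/2$. Since the active vectors span $\R^r$, some active cell $(j,z)$ has $\|v\|+|z'e|\ge c_1\Delta$, where $c_1>0$ does not depend on $b$.

In that cell write $w=y+(t_z+s)u$ with $y\in u^\perp$, and let $x=(w,z)$. Then
\[
x'\beta/\|\beta_W\|=s,\qquad x'b/\|\beta_W\|=\lambda s+\ell(y),\qquad\ell(y)=y'v+z'e .
\]
Let $0<\zeta<c_1/2$, and consider the set $\{y:\|y\|\le R,\ |\ell(y)|\le\zeta\Delta\}$. If $\|v\|\le c_1\Delta/(4R)$, it is empty, because then $|\ell(y)|\ge c_1\Delta/2$. Otherwise it lies in a slab of width at most $8R\zeta/c_1$. Since $f$ is bounded, we can fix $\zeta$, independently of $b$, so that
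\[
\int_{|\ell(y)|>\zeta\Delta}f_{u,t_z}(y)\,dy\ge g_u(t_z)/2 .
\]
Suppose that $|\ell(y)|>\zeta\Delta$, that $s$ has the sign opposite to $\ell(y)$, and that $\zeta\Delta/4\le|s|\le\zeta\Delta/2$. Then $x'b$ and $x'\beta$ have opposite signs. By \eqref{cross}, these points have probability at least $g_u(t_z)\zeta\Delta/8-o(\Delta)$.

Hence there is a small $\delta_0>0$ such that $\pi(b)>0$ whenever $0<\|b-\beta\|\le\delta_0$. Under Condition \ref{c3}, the same points have $|m|\ge c\Delta$, so $I(b)\ge c\|b-\beta\|^3$ for these $b$.

Now let $\|b-\beta\|>\delta_0$ and $b\ne-\beta$. Take the point $\tilde b$ on the shorter arc from $\beta$ to $b$ with $\|\tilde b-\beta\|=\delta_0$. It is a positive combination of $\beta$ and $b$, so $V(\tilde b)\subset V(b)$ up to a null set. Also $\pi(-\beta)=1$. Therefore $\Theta=\{\beta\}$ and, under Condition \ref{c3}, $I(b)\ge c\|b-\beta\|^3$ on all of $\Gamma$. The upper bound in Theorem \ref{main}(a) follows from \eqref{convert}.

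For the lower bound, almost every $x\in V(b)$ has $|x'\beta|\le|x'(b-\beta)|\le R\|b-\beta\|$. Since $X'\beta$ has a bounded density, $\pi(b)\le C\|b-\beta\|$ and $I(b)\le C\|b-\beta\|^3$. Apply \eqref{flip} and \eqref{honest} with $\|b_n-\beta\|$ a small multiple of $n^{-1/3}$.

\emph{Step 3: irregular values.} Choose $e\ne0$ in $\R^r$ orthogonal to the vector $z$ of every active cell, and put $b(t)=(u,\theta+te)$. Let $\mathcal S$ be the union over $j$ of the supports of $\sgn(X^{j\prime}\beta)X^j$. Then
\begin{equation}\label{dual}
\pi(b)=0\iff x'b\ge0\text{ for all }x\in\mathcal S .
\end{equation}
So $J=\{t:\pi(b(t))=0\}$ is a closed interval containing $0$. Some cell has $z'e\ne0$, and hence $J\ne\R$. Replacing $e$ by $-e$ if necessary, we may assume that $t^*=\max J$ is finite. Note that $t^*\ge0$. Define $b_\delta=b(t^*+\delta)/\|b(t^*+\delta)\|$, which converges to a point of $\Theta$ as $\delta\downarrow0$.

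We first bound $\pi(b_\delta)$. Almost surely, $X^{j\prime}b(t^*)$ has the sign of $X^{j\prime}\beta$. So, up to a null set, $X\in V(b_\delta)$ requires that some $X^{j\prime}b(t)$ change sign between $t^*$ and $t^*+\delta$. In the cell $(j,z)$ this requires
\[
z'e\ne0\quad\text{and}\quad|W^{j\prime}u-t_z^*|\le\delta|z'e|,\qquad\text{where }t_z^*=t_z-t^*z'e .
\]
Such a cell is inactive. If $t^*=0$, then \eqref{flat} holds at $t_z^*=t_z$ by Step 1. If $t^*>0$, the open interval between $t_z$ and $t_z^*$ has $\nu_u$ measure zero, because $\pi(b(t^*))=0$. Then \eqref{flat} holds at $t^*_z$ by Lemma \ref{proj}(i). Summing over cells gives $\pi(b_\delta)\le C\delta^{(q+1)/2}$.

We next bound the distance. Let $a$ be the smallest nonzero value of $|z'e|$ over the cells. By \eqref{dual}, some $x\in\mathcal S$ has $x'b(t^*+\delta/2)<0\le x'b(t^*)$. The slope of $t\mapsto x'b(t)$ is negative and of the form $\pm z'e$, so it is at most $-a$. Hence $x'b(t^*+\delta)\le-a\delta/2$. For every $\tilde b\in\Theta$,
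\[
R\|\tilde b-b_\delta\|\ge x'(\tilde b-b_\delta)\ge\frac{a\delta}{2\|b(t^*+\delta)\|}.
\]
This proves \eqref{thin}.

Given $\eta>0$, choose $\delta_n=(\eta/(Cn))^{2/(q+1)}$, so that $n\pi(b_{\delta_n})\le\eta$. By \eqref{trim} and \eqref{honest}, $\liminf_nP(b_{\delta_n}\in\hT_n)\ge1-\alpha-\eta$. On this event $\rho(\hT_n)\ge c\delta_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{interior}]
Let $V(b)$ be the set of covariate values at which $X^{j\prime}b<\varphi_j(X)$ for some $j$. Conditioning on $X\notin V(b)$ leaves the $\varphi_j$ unchanged, so $b\in\Theta(P_b)$. We compare $P$ with a mixture of such distributions by the standard second moment method.

\emph{Step 1: a family of false values.} Let $l=(j,z)$ range over the cells for which the event $E_l=\{Z^j=z,\ \varphi_j(X)>-\infty\}$ has positive probability, and write $z_l=z$. Let $S_l$ be the support of $(-W^j,\varphi_j(X))$ given $E_l$. Its last coordinate is bounded above because $\Theta\ne\emptyset$. Let $h_l$ and $K_l$ be as in Lemma \ref{cap}, and put
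\[
F(b)=\max_l\,[h_l(b_W)-z_l'b_Z].
\]
Then $\Theta=\{b\in\Gamma:F(b)\le0\}$, and $F$ is Lipschitz with constant $R$. In case (S), $F$ is also positively homogeneous.

In both cases $\{F\le0\}$ has an interior in $\R^d$. So there are a vector $\theta_0$ and a ball $B\subset\R^q$, bounded away from the origin, with $F(u,\theta_0)\le0$ for all $u\in B$. Fix the vector $z_0$ of one of these cells. As $t\to\infty$, $F(u,\theta_0-tz_0)\to\infty$ uniformly on $B$.

For $\delta\in(0,1]$, let $t(u)$ be the smallest $t\ge0$ with $F(u,\theta_0-tz_0)=\delta$. It is Borel in $u$ and bounded uniformly in $u$ and $\delta$. Let $b(u)=(u,\theta_0-t(u)z_0)$, rescaled to unit length in case (S). By the Lipschitz property,
\begin{equation}\label{far}
\dist(b(u),\Theta)\ge c\delta\qquad\text{for all }u\in B.
\end{equation}
Let $E_l(u)$ be the event that $E_l$ occurs and $(-W^j,\varphi_j(X))\in K_l(u,\delta)$. Since $F=\delta$ before rescaling, the event $V_u=\{X\in V(b(u))\}$ is contained in $\bigcup_lE_l(u)$ up to a null set.

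\emph{Step 2: the events are small.} Suppose that the $w$ coordinates of $K_l(u,\delta)$ lie in a ball of radius $\varrho$. Then $P(E_l(u))\le C\varrho^q$. In case (S) they also lie in a slab of width $\delta/\|u\|$, so that $P(E_l(u))\le C\delta\varrho^{q-1}$.

By Lemma \ref{cap}, there are $A$ and a Borel set $\mathcal U\subset B$ of positive volume whose points are $A$-good for every $S_l$. Taking $\varrho=2\sqrt{A\delta}$ gives, for some $C_1>0$,
\[
P(V_u)\le\bar\pi:=C_1\delta^\kappa\qquad\text{for all }u\in\mathcal U .
\]

\emph{Step 3: the events overlap little.} For $p=(w,y)\in S_l$, the set $U_l(p)=\{u\in B:p\in K_l(u,\delta)\}$ is convex, because $h_l$ is convex. Suppose that it contains the closed ball of radius $\delta^{1/4}$ around $u$. For $(\tilde w,\tilde y)\in K_l(u,\delta)$ and $\|v\|\le\delta^{1/4}$,
\begin{align*}
\tilde w'(u+v)+\tilde y&\le h_l(u+v)\le w'(u+v)+y+\delta,\\
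\tilde w'u+\tilde y&\ge h_l(u)-\delta\ge w'u+y-\delta .
\end{align*}
Subtracting gives $(\tilde w-w)'v\le2\delta$, and so $\|\tilde w-w\|\le2\delta^{3/4}$. By the bounds of Step 2 and $q\ge2$, there is a constant $C_2$ such that
\begin{equation}\label{light}
P(E_l(u))\le C_2\,\delta^{1/4}\bar\pi .
\end{equation}

Consequently, for each $p$, every $u\in U_l(p)$ at which \eqref{light} fails lies within $\delta^{1/4}$ of the boundary of $U_l(p)$. This inner layer has volume at most $\delta^{1/4}$ times the surface area of $U_l(p)$. By convexity, that area is at most the surface area of $B$.

Now draw $u$ and $\tilde u$ independently and uniformly from $\mathcal U$, and let $\mathbb E$ denote the average over these draws. Put $\chi=P(V_u\cap V_{\tilde u})$, so that $\chi\le\sum_lP(E_l(u)\cap V_{\tilde u})$. The terms for which \eqref{light} holds contribute at most $C\delta^{1/4}\bar\pi$. For the other terms, fix $\tilde u$ and a covariate value in $V_{\tilde u}$. The probability over $u$ that this value lies in $E_l(u)$ while \eqref{light} fails is at most $C\delta^{1/4}$. By Fubini's theorem,
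\[
\mathbb E\chi\le C\delta^{1/4}\bar\pi .
\]

\emph{Step 4: the mixture.} The likelihood ratio of a sample from $P_{b(u)}$ to a sample from $P$ is
\[
L_u=\prod_{i=1}^n\frac{1\{X_i\notin V(b(u))\}}{1-P(V_u)} .
\]
Suppose that $\bar\pi\le1/2$. Since $0\le\chi\le\bar\pi$ and the exponential function is convex,
\[
E_P(L_uL_{\tilde u})=\left(1+\frac{\chi-P(V_u)P(V_{\tilde u})}{(1-P(V_u))(1-P(V_{\tilde u}))}\right)^n\le e^{4n\chi}\le1+\frac{\chi}{\bar\pi}\,e^{4n\bar\pi}.
\]
Hence $\bar L=\mathbb EL_u$ satisfies $E_P(\bar L-1)^2\le C\delta^{1/4}e^{4n\bar\pi}$.

Choose $\delta=\delta_n$ so that $\bar\pi=\log n/(32\kappa n)$. Then $\delta_n$ is a constant multiple of $(\log n/n)^{1/\kappa}$ and $e^{4n\bar\pi}=n^{1/(8\kappa)}$. So $E_P|\bar L-1|\to0$. By \eqref{far},
\[
P\big(\rho(\hT_n)\ge c\delta_n\big)\ge\inf_{u\in\mathcal U}P_{b(u)}\big(b(u)\in\hT_n\big)-o(1).
\]
Applying \eqref{honest} along points $u_n$ that attain the infimum to within $1/n$ completes the proof.
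\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
(a) Condition on the covariates. With independent uniform variables $U_i$, represent $Y_i=1\{U_i\le\tau+m(X_i)\}$ and $Y_i^*=1\{U_i\le\tau\}$. If $b\in\Theta$ and $sX_i'b<0$, then almost surely $sm(X_i)\le0$, and so $sY_i\le sY_i^*$. The weights are nonnegative, and hence $T(b)\le T^*(b)$.

(b) We use three standard facts.
\begin{itemize}
\item[(F1)] Given $M$ points $x_i\in\R^d$, there are at most $(M+1)^d$ sets of the form $\{i:x_i'a<0\}$ with $a\in\R^d$ (Sauer's lemma).
\item[(F2)] If $\phi$ is a convex $1$-Lipschitz function of independent $[0,1]$-valued variables, then $P(\phi>E\phi+t)\le e^{-t^2/2}$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.10).
\item[(F3)] If a class of sets picks out at most $M$ subsets of any $2n$ points, and $\mathbb P_n$ is the empirical measure, then with probability at least $1-4Me^{-nt^2/4}$ every set $A$ in the class has $P(A)-\mathbb P_n(A)\le t\sqrt{P(A)}$ (Anthony and Shawe-Taylor, 1993). On this event $P(A)\le2\mathbb P_n(A)+t^2$.
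\end{itemize}

Condition on the covariates, and let $\xi_1,\dots,\xi_n$ be independent centered Bernoulli variables. Let $\Xi(\xi)$ be the supremum of $s\,w'\xi/\|w\|$ over all $b,s,\gamma,g$ in \eqref{stat}. Each weight vector is supported on $\{i:sX_i'b<0\}$. It is nonincreasing when this set is listed by decreasing $X_i'\gamma$, with ties broken by $i$. By (F1), applied to the $X_i$ and to their differences, there are at most $2(n+1)^{3d}$ combinations of a sign, a set and an ordering.

Fix one combination and relabel its observations in order. Let $\phi$ be the supremum of $s\,w'\xi$ over nonnegative nonincreasing $w$ with $\|w\|\le1$. This is a convex $1$-Lipschitz function. Split the list into the blocks $2^l\le i<2^{l+1}$, $l\ge0$, and let $M_l$ be the largest absolute partial sum of the $\xi_i$ in block $l$. Doob's inequality gives $EM_l^2\le2^l$. Summation by parts gives $|w'\xi|\le\sum_lw_{2^l}M_l$, and monotonicity gives $\sum_l2^lw_{2^l}^2\le2$. By the Cauchy--Schwarz inequality, $E\phi\le\sqrt{2(1+\log_2n)}$. By (F2) and a union bound, $P(\Xi(\xi)>t_\eta)\le\eta$, where
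\[
t_\eta=\sqrt{2(1+\log_2n)}+\sqrt{2\log\big(2(n+1)^{3d}/\eta\big)} .
\]
Applied to $\xi_i=Y_i^*-\tau$, this gives $\hat t(b)\le t_\alpha$ for all $b$.

Now take $\xi_i=Y_i-\tau-m(X_i)$, and suppose that $\Xi(\xi)\le t_\eta$. Let $b\in\hT$. For each $s$, choose $\gamma=s\beta$ and $g(t)=\max\{sG(st),0\}$, which is nondecreasing. Then $w_i>0$ exactly when $sX_i'b<0<sm(X_i)$, and in that case $w_i\le sm(X_i)\le\Lambda w_i$. Therefore
\[
t_\alpha\ge T(b)\ge\|w\|-t_\eta .
\]
Adding the two signs,
\[
\sum_{i=1}^nm(X_i)^2\,1\{X_i\in V(b)\}\le2\Lambda^2(t_\alpha+t_\eta)^2 .
\]

The sets $\{x:m(x)^2>t\}\cap V(b)$, indexed by $t$ and $b$, pick out at most $(2n+1)^{d+1}$ subsets of $2n$ points. This follows from (F1) applied to the vectors $m(x)x$. Apply (F3) to this class and integrate over $t\in(0,1)$. Outside a further event of probability $\eta$, every $b\in\hT$ satisfies
\[
nI(b)\le4\Lambda^2(t_\alpha+t_\eta)^2+4\log\big(4(2n+1)^{d+1}/\eta\big).
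\]
This implies the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $\mathcal S$ be the support of $\sgn(X'\beta)X$, so that $x'\beta\ge c_0>0$ on $\mathcal S$. Take $b\in\Gamma\setminus\Theta$ and put $\delta=-\min_{x\in\mathcal S}x'b\in(0,R]$. By \eqref{dual}, $\pi(b+t\beta)=0$ for $t\ge\delta/c_0$. Choose $t\in[\delta/c_0,2\delta/c_0]$ with $b_W+t\beta_W\ne0$. By \eqref{norm}, $\dist(b,\Theta)\le4\delta/c_0$.

Let $s(w,z)$, with $s=\pm1$, be a point of $\mathcal S$ that attains the minimum. The function $\tilde w\mapsto s(\tilde w,z)'b$ is affine, has a gradient of length at most one, and equals $-\delta$ at $w$. The sign of $X'\beta$ is constant on each connected subset of a conditional support.

In (a), $w$ lies in a ball of the common radius $r_0$ inside the support. The affine function is negative on a cap of this ball of height $\min(\delta,r_0)$, whose volume is at least $c\delta^{(q+1)/2}$. In (b), it is negative on the part of the rectangle within $\delta/2$ of $w$, whose volume is at least $c\delta^q$. Both the density and $|m|$ are bounded away from zero. Hence $I(b)\ge c\,\dist(b,\Theta)^p$, with $p=(q+1)/2$ in (a) and $p=q$ in (b). The upper bounds follow from \eqref{convert}.

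For the lower bound in (b), use Step 1 of the proof of Theorem \ref{interior} with a fixed $u\in B$ that has no zero coordinate. Each cap then lies within $C\delta$ of a vertex, so $\pi(b(u))\le C\delta^q$. Apply \eqref{far}, \eqref{trim} and \eqref{honest} with $\delta$ a small multiple of $n^{-1/q}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dimk}]
By \eqref{dual}, $\mathcal K=\{b\in\R^d:\pi(b)=0\}$ is a closed convex cone. It contains $\beta$, so its points with $b_W\ne0$ are dense in it. Hence it spans the same subspace $L$ as $\Theta$, and its relative interior contains some $b_0\in\Theta$. Let $\Pi$ be the orthogonal projection onto $L$. Since $\mathcal K$ contains a ball in $L$ around $b_0$, \eqref{dual} gives $x'b_0\ge c\|\Pi x\|$ for all $x\in\mathcal S$.

As $k+1<d$, there is a unit vector $v\perp L$. For small $\delta$, the vector $b_\delta=(b_0+\delta v)/\sqrt{1+\delta^2}$ belongs to $\Gamma$ and is at distance at least $\delta/2$ from $\Theta$. If $x\in\mathcal S$ and $x'b_\delta<0$, then $x'b_0\le R\delta$. So, up to a null set, $X\in V(b_\delta)$ implies $|X'\beta|\le\|\Pi X\|\le C\delta$.

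If $L$ contains the intercept direction $(0,\dots,0,1)$, then $\|\Pi X\|\ge1$ and this event is empty for small $\delta$. Otherwise the $W$ parts of a basis of $L$ are linearly independent. The event then confines $k+1$ linearly independent forms in $W$ to intervals of length $C\delta$. In either case $\pi(b_\delta)\le C\delta^{k+1}$ and $I(b_\delta)\le C\delta^{k+3}$. The lower bound follows from \eqref{flip} and \eqref{honest}.

Design \eqref{design} satisfies Conditions \ref{c1}--\ref{c3}. In it, $\sgn(X'\beta)X=(U,M)$, where $M=(\sigma W_{k+2},\dots,\sigma W_q,\sigma)$ is independent of $U$ and has independent symmetric coordinates. By \eqref{dual}, $\mathcal K=[0,\infty)^{k+1}\times\{0\}$, so $\Theta$ has dimension $k$.

Write $b\in\Gamma\setminus\Theta$ conformably as $(a,e)$, and let $\delta=\max(\|e\|,-a_1,\dots,-a_{k+1})\in(0,1]$. The projection of $b$ onto $\mathcal K$ is within $C\delta$ of $b$. Hence $\dist(b,\Theta)\le C\delta$, by \eqref{norm} if the projection is nonzero, and because $1\le C\delta$ otherwise.

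By symmetry and the Paley--Zygmund inequality, there is $c_1\in(0,1)$ such that $P(M'e\le-c_1\|e\|)\ge c_1$ for all $e$. Let $c_2=c_1/(2k+2)$. If $\|e\|=\delta$, consider the event that $M'e\le-c_1\delta$ and that all $U_l$ lie in $[c_2\delta/2,c_2\delta]$. If instead $a_i=-\delta$ for some $i$, consider the event that $M'e\le0$, that $U_i\ge1/2$, and that the other $U_l$ lie in $[c_2\delta/2,c_2\delta]$. Each event has probability at least $c\delta^{k+1}$. On each, $U'a+M'e<0$ and $|X'\beta|=U_1\ge c\delta$. Thus $I(b)\ge c\delta^{k+3}$, and \eqref{convert} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{msi}]
Write $\beta/\|\beta_W\|=(u,\theta)$. Assume that $u$ satisfies Lemma \ref{proj}(i) for each of the measures $\nu^z=P(W\in\cdot\,,Z=z)$. This excludes only a null set.

Let $b\in\Theta$ with $b\ne\beta$. Given $Z=\widetilde Z=z$, the difference $W-\widetilde W$ has a continuous density that is positive at the origin. Hence $b_W$ is a positive multiple of $u$, and $b$ is a positive multiple of $(u,\theta+e)$ for some $e\ne0$.

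Put $b(t)=(u,\theta+te)$, and let $J$ be the set of $t$ for which $b(t)$ satisfies the inequalities defining $\Theta$. These inequalities hold almost surely if and only if they hold at every pair of support points. So $J$ is a closed interval of length at least one. It is not $\R$, because the differences of the values of $Z$ span $\R^r$. Replacing $e$ by $-e$ if necessary, we may assume that $t^*=\max J$ is finite. Then $t^*-1\in J$.

Define $b_\delta=b(t^*+\delta)/\|b(t^*+\delta)\|$. Repeat the distance argument in Step 3 of the proof of Theorem \ref{signs}, with $\mathcal S$ the support of $\sgn((X-\widetilde X)'\beta)(X-\widetilde X)$. It gives $\dist(b_\delta,\Theta)\ge c\delta$.

Suppose that support points $x=(w,z)$ and $\tilde x=(\tilde w,\tilde z)$ violate the inequality at $b_\delta$. Order them so that $(x-\tilde x)'\beta>0$, and put $D=(x-\tilde x)'b(t^*)$ and $a=(\tilde z-z)'e$. Then $0\le D<a\delta$, and in particular $a>0$.

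No support point $\bar x=(\bar w,z)$ can have $(\bar x-\tilde x)'b(t^*)\in(-a,0)$. Otherwise $b(t^*-1)$ and $b(t^*)$ would rank the pairs in a neighborhood of $(\bar x,\tilde x)$ in opposite ways, although both agree with $\beta$ almost surely. Therefore the interval $(w'u-D-a,\ w'u-D)$ has $\nu^z_u$ measure zero. Since $w'u$ belongs to the support of $\nu_u^z$, it lies within $a\delta$ of the right endpoint of a maximal open $\nu^z_u$-null interval of length at least $a$.

The number $a$ takes finitely many positive values and the supports are bounded. So there are only finitely many such endpoints, and they do not depend on $\delta$. Let $A_\delta$ be the set of $(w,z)$ for which $w'u$ lies within $2R\|e\|\delta$ of one of the endpoints belonging to $z$. By Lemma \ref{proj}(i), $P(X\in A_\delta)\le C\delta^{(q+1)/2}$.

Every violating pair has a member in $A_\delta$. Hence $b_\delta$ belongs to the identified set of $P(\,\cdot\,|X\notin A_\delta)$, a distribution that obeys the model. Apply \eqref{trim}, with $A_\delta$ in place of $V(b)$, and \eqref{honest}, taking $\delta$ to be a small multiple of $n^{-2/(q+1)}$.
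\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}\small
\item Anthony, M. and J. Shawe-Taylor (1993). A result of Vapnik with applications. \emph{Discrete Applied Mathematics} 47, 207--217.
\item Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. \emph{Journal of Econometrics} 181, 92--116.
\item Armstrong, T. B. (2015). Asymptotically exact inference in conditional moment inequality models. \emph{Journal of Econometrics} 186, 51--65.
\item Armstrong, T. B. (2018). On the choice of test statistic for conditional moment inequalities. \emph{Journal of Econometrics} 203, 241--255.
\item B\'ar\'any, I. and D. G. Larman (1988). Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35, 274--291.
\item Blevins, J. R. (2015). Non-standard rates of convergence of criterion-function-based set estimators for binary response models. \emph{Econometrics Journal} 18, 172--199.
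\item Boucheron, S., G. Lugosi and P. Massart (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Chen, L.-Y. and S. Lee (2019). Breaking the curse of dimensionality in conditional moment inequalities for discrete choice models. \emph{Journal of Econometrics} 210, 482--497. arXiv:1506.05275.
\item Chernozhukov, V., H. Hong and E. Tamer (2007). Estimation and confidence regions for parameter sets in econometric models. \emph{Econometrica} 75, 1243--1284.
\item Chernozhukov, V., S. Lee and A. M. Rosen (2013). Intersection bounds: estimation and inference. \emph{Econometrica} 81, 667--737.
\item Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. \emph{Econometric Theory} 34, 186--227.
\item D\"umbgen, L. and G. Walther (1996). Rates of convergence for random approximations of convex sets. \emph{Advances in Applied Probability} 28, 384--393.
\item Evans, L. C. and R. F. Gariepy (1992). \emph{Measure Theory and Fine Properties of Functions}. CRC Press.
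\item Khan, S., T. Komarova and D. Nekipelov (2026). Random set quantile estimation of partially identified discrete response models. arXiv:2606.02200.
\item Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Annals of Statistics} 18, 191--219.
\item Komarova, T. (2013). Binary choice models with discrete regressors: identification and misspecification. \emph{Journal of Econometrics} 177, 14--33.
\item Manski, C. F. (1985). Semiparametric analysis of discrete response: asymptotic properties of the maximum score estimator. \emph{Journal of Econometrics} 27, 313--333.
\item Manski, C. F. (1988). Identification of binary response models. \emph{Journal of the American Statistical Association} 83, 729--738.
\item Manski, C. F. and E. Tamer (2002). Inference on regressions with interval data on a regressor or outcome. \emph{Econometrica} 70, 519--546.
\item Mukherjee, D., M. Banerjee and Y. Ritov (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. \emph{Annals of Statistics} 49, 3324--3357.
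\item Peres, Y. and W. Schlag (2000). Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. \emph{Duke Mathematical Journal} 102, 193--251.
\item Rosen, A. M. and T. Ura (2025). Finite sample inference for the maximum score estimand. \emph{Review of Economic Studies}. arXiv:1903.01511.
\item Sch\"utt, C. and E. Werner (1990). The convex floating body. \emph{Mathematica Scandinavica} 66, 275--290.
\item Seo, M. H. and T. Otsu (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. \emph{Annals of Statistics} 46, 344--369.
\item Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.
\end{list}

\end{document}
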